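# Controlled Asynchronism With Several Delays: Gap to Capacity and Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkas obtains trellis codes by adding the codewords of two virtual senders with a relative shift. We cut the codewords, of length $n$, into $D$ equal pieces and allow a separate delay for each piece. Consider XOR followed by any binary-input discrete memoryless channel of capacity strictly between 0 and 1 bit. Fix an error probability below $1/2$ and leave the decoding window unrestricted. We prove that the least gap to capacity is $\Theta(n^{-1/2})$, $\Theta(n^{-1})$, $\exp(-\Theta(n^{2/3}))$ and $\exp(-\Theta(n))$ for $D=1$, $2$, $3$ and $D\ge4$, respectively. From three delays on, the error exponent stays bounded away from zero up to capacity. For the binary symmetric channel and a large fixed $D$, it reaches the random coding exponent that one sender would have alone.

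## I. Introduction

Trellis codes can be more reliable than block codes, see Forney [3]. Csiszár, Farkas and Kói [2] found a related effect in multiple access channels (MACs): shifting one sender's codewords can increase the error exponent. Farkas [1] applies this to a discrete memoryless channel (DMC) fed by the XOR of two virtual senders, a comparison that goes back to Haim et al. [4]. The outcome is a time invariant trellis code of memory 1. Both [1] and [2] give achievability results for asynchronous codes, without converses.

The explanation offered in [1] is that an asynchronous error pattern contains subblocks in which only one sender is wrong. These subblocks give the decoder information to spare. With a single shift, however, an irreducible pattern has just two of them, whatever its length.

This paper determines how much can be gained by creating more such subblocks. We keep two senders and codewords of length $n$, and delay the $D$ pieces of a codeword separately. The codewords then lie on a lattice of dimension up to $D-1$, and the helpful subblocks form the *boundary* of the error pattern. At capacity, the boundary has to outweigh the fluctuation of the noise in the interior.

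The same competition governs the random field Ising model, where dimension two is critical (Imry and Ma [10]). For codes the critical case is three delays, and we show that the optimal gap to capacity there is $\exp(-\Theta(n^{2/3}))$. The converse covers arbitrary delays, time varying codebooks and any placement of synch sequences.

The ingredients of the construction are known. Delaying pieces differently is convolutional interleaving [5]. Interleaved and coupled superposition is studied in [6], [7], and multidimensional coupling in [8]. Codes in which a message influences few channel symbols appear in [9]. From statistical physics we use the lattice animal estimate of Ding and Wirth [11], who trace it to Leighton and Shor [12] and Talagrand. Our estimate in higher dimensions follows the multiscale idea of [13], [14]. To our knowledge, the reduction of the coding problem to these estimates, and the resulting bounds for $D\ge3$, are new.

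Section II gives the model and the results. Section III constructs the codes and Section IV proves the converse. Section V treats the exponent for many delays.

## II. Comparison With Known Results

### A. Notation and definitions

Logarithms are natural. The DMC $W:\mathcal X\to\mathcal Z$ has capacity $C$ and capacity achieving output distribution $Q$. Put
$$\imath(x,z)=\log\frac{W(z|x)}{Q(z)}.$$
Given the input $x$, this has mean at most $C$, and we denote its variance by $v(x)$. The dispersion $V$ is the minimum of $\sum_xP(x)v(x)$ over the capacity achieving $P$.

As in [1], an operation $\oplus:\mathcal X_1\times\mathcal X_2\to\mathcal X$ on finite alphabets turns $W$ into a virtual MAC. We assume:

**(A)** There are independent $X\sim P_1$ and $Y\sim P_2$ such that $X\oplus Y$ achieves capacity and $I(X\wedge Y|Z)>0$.

**(B)** $V>0$, and any two inputs of $W$ have a common possible output.

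*Remark 1.* Both conditions hold for XOR and any binary-input channel with $0<C<\log2$, including the Z-channel of [1]. Indeed, the optimal input is nondegenerate, so it is the XOR of two independent nondegenerate bits. Their conditional independence would force $W(z|0)=W(z|1)$ for all $z$. A common output $z$ exists because $C<\log2$. If $V=0$, then $W(z|0)=W(z|1)=\exp(C)Q(z)$ at this output, which gives $C=0$.

**Definition 1.** Let $n=Dk$ and $d=D-1$. A *code with $D$ delays* consists of:

- a window length $K$ and delays $\tau_0=0,\tau_1,\dots,\tau_d\in\mathbb Z_K$;
- for each *position* $(\alpha,t)\in\{1,2\}\times\mathbb Z_K$, a codebook of $M_{\alpha,t}\ge1$ words in $\mathcal X_\alpha^n$, each cut into pieces $0,\dots,d$ of length $k$.

The channel input has $K$ blocks of $D$ *subblocks* each. Subblock $(t,r)$ combines, by $\oplus$, piece $r$ of the codeword at $(1,t)$ with piece $r$ of the codeword at $(2,t-\tau_r)$.

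Messages are independent and uniform, and an error occurs if any message in the window is decoded incorrectly. The effective sum rate is
$$R=\frac1{nK}\sum_{t}\ell_t,\qquad \ell_t=\log(M_{1,t}M_{2,t}).$$
A position with $M_{\alpha,t}=1$ carries a *synch sequence*. The code is *time invariant* if each sender uses one synch sequence, and one codebook at all its other positions.

The case $D=1$ is synchronous transmission. The scheme of [1] is $D=2$, $\tau_1=1$, up to the numbering of the pieces. In general we get a trellis code on a circular window, with memory $\max_r\tau_r$, in which each subblock depends on only two messages.

Let $\Delta_D(n,\varepsilon)$ be the infimum of $C-R$ over all codes with $D$ delays, codeword length $n$ and error probability at most $\varepsilon$. The window length and the delays are free.

### B. Known bounds and new results

Under (B), for $\varepsilon<1/2$, there is $c_0>0$ such that every block code with sufficiently large length $n'$, $M$ words and average error probability at most $\varepsilon$ satisfies
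$$\log M\le n'C-2c_0\sqrt{n'},\tag{1}$$
see [15]. For synchronous MAC codes a gap $O(n^{-1/2})$ is achievable [16]. Thus the case $D=1$ below is known.

**Theorem 1.** *Assume (A) and (B), and fix $D$ and $0<\varepsilon<1/2$. As $n\to\infty$ through multiples of $D$,*
$$\Delta_D(n,\varepsilon)=\begin{cases}\Theta(n^{-1/2}),&D=1,\\ \Theta(n^{-1}),&D=2,\\ \exp(-\Theta(n^{2/3})),&D=3,\\ \exp(-\Theta(n)),&D\ge4.\end{cases}$$
*For $D\ge2$ the upper bounds are attained by time invariant codes. For $D\ge3$ these codes have error probability $\exp(-\Omega(n))$. The lower bounds remain true if each subblock may be an arbitrary function of the two messages that meet in it.*

The construction also shows that for $D\ge3$ a single positive exponent is achievable at every sum rate below $C$, with $K$ depending on the rate but not on $n$. The next theorem identifies the exponent for many delays. Write $E_r$ and $E_{sp}$ for the random coding and sphere packing exponents of $W$.

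**Theorem 2.** *Let $W$ be a binary symmetric channel with crossover probability in $(0,1/2)$, and let $\oplus$ be XOR. There is $D_0$, depending only on $W$, with the following property.*

*For $D\ge D_0$, $0<R_*<C/2$ and $\delta>0$, there are time invariant codes with $D$ delays, fixed $K$ and effective rate at least $R_*$ per sender, whose error probability is at most $\exp(-n(E_r(R_*)-\delta))$ for large $n$.*

*Conversely, for any $D$ and $K$, a code of effective sum rate at least $2R_*$ has error probability at least $\exp(-n(E_{sp}(R_*)+o(1)))$.*

So the optimal exponent is exactly $E_r(R_*)$ whenever $R_*<C/2$ is at least the critical rate of $W$. For crossover probability $0.1$, this range is roughly $0.189\le R_*<0.265$ bits. A synchronous code has exponent at most $E_{sp}(2R_*)$, which tends to zero at the upper end of this range.

*Remark 2.* The parameter $n$ is the codeword length, and the decoding latency is $nK$. By (1), a gap $\Delta$ requires $nK=\Omega(\Delta^{-2})$. Our codes for $D\ge3$ have trellis memory larger than 1. Their decoders depend on $W$ and are not claimed to be efficient.

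## III. Improving the Scheme

Implied constants may depend on the channel, $\oplus$, $P_1$, $P_2$, $D$, $\varepsilon$ and parameters declared fixed. In addition to $\imath$, we use
$$\imath_1(x,y,z)=\log\frac{W(z|x\oplus y)}{P_{Z|Y}(z|y)},\qquad \imath_2(x,y,z)=\log\frac{W(z|x\oplus y)}{P_{Z|X}(z|x)},$$
with $X,Y$ as in (A). All three densities are $-\infty$ when the numerator vanishes. Let $b$ bound their finite absolute values, with $x,y$ restricted to the supports of $P_1,P_2$ in the case of $\imath_1,\imath_2$. On a subblock, densities are summed over its letters.

### A. Fluctuation against boundary

For a finite $A\subset\mathbb Z^d$, let $\partial A$ be its edge boundary, and write $w(A)=\sum_{u\in A}w_u$. We use the isoperimetric inequality $|\partial A|\ge2d|A|^{1-1/d}$.

Let $\Lambda_N=\{-N,\dots,N\}^2$, and let $\mathcal A_N$ be the family of its connected subsets containing the origin. Define
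$$\Phi(w)=\max_{A\in\mathcal A_N}\frac{w(A)}{|\partial A|}.$$
Ding and Wirth [11, Theorem 1.6] show that, for independent standard normal $g_u$ and $N\ge3$,
$$\mathbb E\,\Phi(g)=\Theta\big((\log N)^{3/4}\big).\tag{2}$$

The function $\Phi$ is convex and positively homogeneous. If the $w_u$ are linear combinations of disjoint families of independent fair signs, then $\mathbb E\Phi(w)$ is convex and even in each coefficient. It is therefore nondecreasing in the absolute value of each coefficient. We call this *contraction*.

**Lemma 1.** *Let $N\ge3$ and $w_u=\lambda_u+\sum_{l=1}^n\eta_{u,l}$. Here the $\lambda_u$ are constants, and the $\eta_{u,l}$ are independent, centred and bounded by $2b$.*

*(a) For fixed $\theta>0$, $\Pr\{|\Phi(w)-\mathbb E\Phi(w)|>\theta n\}\le\exp(-\Omega(n))$, uniformly in $N$ and $\lambda$.*

*(b) If $\lambda=0$, then $\mathbb E\Phi(w)=O(\sqrt n(\log N)^{3/4})$.*

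*(c) If the $s_u$ are independent sums of $n$ independent fair signs and $N\le\exp(n/2)$, then $\mathbb E\Phi(s)=\Omega(\sqrt n(\log N)^{3/4})$ for large $n$.*

*Proof.* (a) As a function of the $\eta_{u,l}$, $\Phi$ is convex, with Euclidean Lipschitz constant at most $\max_A\sqrt{n|A|}/|\partial A|\le\sqrt n/4$. Talagrand's inequality [18] says that a convex 1-Lipschitz function of independent, uniformly bounded variables deviates from its mean by more than $y$ with probability $O(\exp(-\Omega(y^2)))$. This gives (a).

(b) By Jensen's inequality, subtracting an independent copy of $w$ does not decrease $\mathbb E\Phi$. The resulting summands are symmetric and bounded by $4b$, so contraction gives $\mathbb E\Phi(w)\le4b\,\mathbb E\Phi(s)$. Multiply each sign by the absolute value of an independent standard normal variable. Jensen's inequality then gives $\mathbb E\Phi(s)\le\sqrt{\pi n/2}\,\mathbb E\Phi(g)$. Now use (2).

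(c) Tusnády's lemma [19] couples $s_u$ and $g_u$ so that $|s_u-\sqrt n g_u|\le2+g_u^2/4$. Put $g'_u=g_u\mathbf 1\{|g_u|\le2\sqrt n\}$. Then $\sqrt n|g'_u|\le2|s_u|+4$. Multiplying by fresh independent signs $\sigma_u$ and using contraction,
$$\sqrt n\,\mathbb E\Phi(g')\le2\,\mathbb E\Phi(s)+4\,\mathbb E\Phi(\sigma)\le6\,\mathbb E\Phi(s).$$
Also $\mathbb E\Phi(g-g')\le\sum_u\mathbb E|g_u-g_u'|\le(2N+1)^2\exp(-2n)=o(1)$. Subadditivity and (2) complete the proof. ∎

**Lemma 2.** *Fix $\theta>0$. Let $a\ge4$ be a power of 2 and $B=\{1,\dots,a-1\}^d$. Let $h_u$, $u\in B$, be independent, each a sum of at most $n$ independent centred variables bounded by $2b$. Put*
$$q=\Pr\{h(A)>\theta n|\partial A|\text{ for some }A\subset B\}.$$
*If $d=1$, then $q=O(a/n)$. Moreover, for some $c>0$, we have $q\le\exp(-\Omega(n))$ in each of these cases:*

- *$d=2$ and $a\le\exp(cn^{2/3})$;*
- *$d\ge3$ and $a\le\exp(cn)$.*

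*Proof.* Extend $h$ by zero outside $B$. Both $h(A)$ and $|\partial A|$ add over the connected components of $A$, so it suffices to consider connected sets.

For $d=1$, apply Kolmogorov's maximal inequality to the partial sums.

For $d=2$, apply Lemma 1 with $N=a$ and with the origin at each of the fewer than $a^2$ points of $B$. For small $c$, part (b) bounds the mean of $\Phi$ by $\theta n/2$, and part (a) bounds the deviation.

For $d\ge3$, consider the at most $2a^d$ dyadic subcubes $\Gamma$ of $\Gamma_0=\{0,\dots,a-1\}^d$. Put $\theta_0=2^{-d-2}\theta$. By Hoeffding's inequality, all of them satisfy
$$|h(\Gamma)|\le\theta_0n\sqrt{|\Gamma|},$$
except with probability $4a^d\exp(-\theta_0^2n/(8b^2))$. With $f_\Gamma=|A\cap\Gamma|/|\Gamma|$, telescoping gives
$$h(A)=f_{\Gamma_0}h(\Gamma_0)+\sum_\Gamma\ \sum_{\Gamma'\text{ child of }\Gamma}(f_{\Gamma'}-f_\Gamma)h(\Gamma').$$

Let $\partial_\Gamma$ count the edges of $\partial A$ inside $\Gamma$, and let the children of $\Gamma$ have side $j$. Compare two adjacent children along the lines running through both. A line containing no boundary edge inside $\Gamma$ contributes equally to the two counts, and any other line contributes at most $j$ to their difference. Any two children are joined by steps in distinct directions, so $|f_{\Gamma'}-f_\Gamma|\le\partial_\Gamma/j^{d-1}$. Counting the lines that meet $A$ similarly gives $f_{\Gamma_0}\le|\partial A|/a^{d-1}$. Hence
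$$|h(A)|\le\theta_0n|\partial A|\Big(1+2^d\sum_{j=1,2,4,\dots}j^{1-d/2}\Big)\le\theta n|\partial A|.\qquad∎$$

### B. The delays

Take $K=a^d$ and $\tau_r=a^{r-1}$ for $1\le r\le d$. Identify $t\in\mathbb Z_K$ with its vector $u$ of base-$a$ digits. Both senders transmit messages at $u\in B=\{1,\dots,a-1\}^d$, and synch sequences elsewhere.

The subblocks that meet message positions can be viewed as edges of a $D$-regular graph on $\{1,2\}\times\mathbb Z^d$. In this graph $(1,u)$ is joined to $(2,u-\mathbf e_r)$ for $0\le r\le d$, where $\mathbf e_0=0$ and the other $\mathbf e_r$ are the unit vectors. Vertices with $u\notin B$ carry synch sequences.

A *pattern* is a nonempty set $S$ of message positions. Let $\mathrm{in}(S)$ be the set of subblocks with both ends in $S$. Let $\partial_\alpha S$ be the set of those with exactly one end in $S$, that end belonging to sender $\alpha$. Put $\partial S=\partial_1S\cup\partial_2S$. We need three facts.

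First, if $S$ contains $S_\alpha$ positions of sender $\alpha$, then
$$DS_\alpha=|\mathrm{in}(S)|+|\partial_\alpha S|.\tag{3}$$

Second, every message position is connected to a synch position. So $\partial S$ is nonempty and determines $S$, and for $0\le y\le1/(DK)$,
$$\sum_Sy^{|\partial S|}\le(1+y)^{DK}-1\le2DKy.\tag{4}$$

Third, for either $\alpha$, the set $A=\{u:(\alpha,u)\in S\}$ satisfies
$$|\partial A|\le d\,|\partial S|.\tag{5}$$
Indeed, an edge of $\mathbb Z^d$ in direction $r$ corresponds to a path of two subblocks, with piece numbers $0$ and $r$. Each subblock lies on at most $d$ such paths.

### C. Decoding at capacity

Put $I_1=I(X\wedge Z|Y)$, $I_2=I(Y\wedge Z|X)$ and $\kappa=I(X\wedge Y|Z)/2>0$. Then $I_1+I_2=C+2\kappa$ and $I_\alpha\ge2\kappa$. Choose
$$R_\alpha=I_\alpha-\kappa,\qquad M_\alpha=\lfloor\exp(nR_\alpha)\rfloor,$$
so that $R_1+R_2=C$ exactly.

**Lemma 3.** *There is $c>0$ such that, for large $n$ and $K=a^d\le\exp(cn)$, some time invariant code with the above delays and codebook sizes has error probability at most $q+\exp(-\Omega(n))$. Here $q$ is the bound of Lemma 2 with parameter $\kappa/(4dD)$.*

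*Proof.* Draw all letters of sender $\alpha$'s codebook and synch sequence independently from $P_\alpha$. Put $\theta=\kappa/4$, $M=\min(M_1,M_2)$ and $M_S=M_1^{S_1}M_2^{S_2}$. For a candidate message tuple, define
$$J_S=\sum_{e\in\mathrm{in}(S)}\imath(e)+\sum_{e\in\partial_1S}\imath_1(e)+\sum_{e\in\partial_2S}\imath_2(e).$$
Call the candidate *acceptable* if neither sender repeats a message in it, and
$$J_S\ge\log M_S+\theta k|\partial S|\qquad\text{for every pattern }S.\tag{6}$$
The decoder outputs the acceptable candidate if there is exactly one.

The sent tuple contains a repetition with probability at most $K^2/M$. Fix a sent tuple without repetitions.

*The sent tuple is acceptable.* By Hoeffding's inequality, except with probability $K\exp(-\Omega(n))$, the three densities of every subblock are within $\theta k$ of their means $kC$, $kI_1$ and $kI_2$.

Let $h_u$ be the sum of $\imath(e)-kC$ over those subblocks at $(1,u)$ whose other end is also a message position. These subblocks use distinct pieces, so Lemma 2 applies to $-h$.

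Let $A=\{u:(1,u)\in S\}$. The sum $h(A)$ runs over $\mathrm{in}(S)$ and part of $\partial_1S$. By (3),
$$\log M_S\le k\big(|\mathrm{in}(S)|C+|\partial_1S|R_1+|\partial_2S|R_2\big).$$
Therefore
$$J_S-\log M_S\ge h(A)-\theta k|\partial S|+(\kappa-\theta)k|\partial S|=h(A)+2\theta k|\partial S|.$$
Except with probability $q$, Lemma 2 and (5) give $h(A)\ge-\theta k|\partial S|$ for all $S$. This proves (6).

*No other candidate is acceptable.* Call an index of a sender *used* if it is the synch index or one of that sender's sent messages. Each sender has at most $K$ used indices. For a wrong candidate without repetitions, let $S$ be the set of positions holding unused indices.

Suppose $S\ne\emptyset$. The value $J_S$ depends only on the indices on $S$ and at the outer ends of $\partial S$. The latter are used indices, so there are at most $M_SK^{|\partial S|}$ choices in all.

For each choice, the codewords on $S$ are independent of one another, of the used codewords and of the output. Hence $\mathbb E\exp(J_S)\le1$. By Markov's inequality and (4), the probability that any such choice satisfies (6) is at most
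$$\sum_S\big(K\exp(-\theta k)\big)^{|\partial S|}\le2DK^2\exp(-\theta k).$$

Suppose instead that $S=\emptyset$, and take a position $\pi$ where the candidate is wrong. Its codeword at $\pi$ is independent of the other sender's words and of the outputs of the $D$ subblocks at $\pi$. So $\mathbb E\exp(J_{\{\pi\}})\le1$. There are at most $2K^{D+2}$ choices for $\pi$, its index and the indices of its neighbours. This case thus contributes at most $2K^{D+2}/M$.

For small $c$, all terms other than $q$ are $\exp(-\Omega(n))$. Some choice of codebooks does at least as well as the average. ∎

*Proof of the upper bounds in Theorem 1.* The code of Lemma 3 has
$$C-R=C-(1-1/a)^d\,\frac{\log(M_1M_2)}{n}\le\frac{dC}{a}+\exp(-\Omega(n)).$$
Take for $a$ the largest power of 2 not exceeding $cn$, $\exp(cn^{2/3})$ or $\exp(cn)$, for $d=1$, $d=2$ or $d\ge3$ respectively, with $c$ small. Lemmas 2 and 3 give the claims. ∎

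For $d\ge2$ one may also keep $a$ fixed and large. This gives the rate-independent exponent announced after Theorem 1.

## IV. Limits of the Improvement

Consider any code with $D$ delays, error probability at most $\varepsilon<1/2$ and rate $R\ge C/2$, and let $n$ be large. We use only that each subblock is determined by the two messages meeting in it.

### A. Two consequences of revealing messages

For $T\subset\mathbb Z_K$, let $\nu(T)$ count the pairs $(t,r)$ with $t\in T$ and $t+\tau_r\notin T$. The messages at $\{1,2\}\times T$ influence only the $|T|$ blocks indexed by $T$ and $\nu(T)$ further subblocks. We say that these subblocks *touch* $T$.

**Lemma 4.** *Put $c_1=C^2/c_0^2$. If $T\neq\emptyset$ and $|T|\ge c_1n\,\nu(T)^2$, then $C-R\ge c_0(n|T|)^{-1/2}$.*

*Proof.* Translating $T$ preserves $\nu(T)$, and some translate has $\ell(T)=\sum_{t\in T}\ell_t\ge nR|T|$. Fix the other messages and the outputs of the subblocks not touching this translate, so that the conditional error probability is at most $\varepsilon$. What remains is a block code of length $n|T|+k\nu(T)$. By (1),
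$$nR|T|\le nC|T|+nC\nu(T)-2c_0\sqrt{n|T|}.$$
The hypothesis gives $nC\nu(T)\le c_0\sqrt{n|T|}$. ∎

**Lemma 5.** *There is a constant $c_2$ such that $K\le\exp(c_2n)$.*

*Proof.* Given all other messages, the message at $(\alpha,t)$ can be guessed with probability at most $|\mathcal Z|^n/M_{\alpha,t}$. Hence $M_{\alpha,t}\le2|\mathcal Z|^n$. Since $R\ge C/2$, one of the senders has $\Omega(K)$ positions with at least two messages.

Reveal the messages at all other positions. The remaining decoding problems involve disjoint subblocks and are independent. By (B),
$$\omega=\min_{x,x'}\sum_z\min\{W(z|x),W(z|x')\}>0.$$
In each problem, group the messages into pairs. The two error probabilities in a pair sum to at least $\omega^n$, so the average error probability is at least $\omega^n/3$. Consequently $1/2\le\exp(-\Omega(K\omega^n))$. ∎

*Lower bounds in Theorem 1 for $D\ne3$.* For $D=1$, apply Lemma 4 to $T=\{0\}$.

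For $D=2$, take $T=\{j\tau_1:0\le j<\lceil c_1n\rceil\}$. Either $\nu(T)=0$, or $\nu(T)=1$ and $|T|=\lceil c_1n\rceil$. In both cases Lemma 4 gives $C-R=\Omega(1/n)$.

For $D\ge4$, take $T=\mathbb Z_K$ and use Lemma 5. ∎

### B. Three delays

Let $N=\lceil\exp(Ln^{2/3})\rceil$, where the constant $L$ will be chosen below. Define $\varphi:\mathbb Z^2\to\mathbb Z_K$ by $\varphi(u)=u_1\tau_1+u_2\tau_2$. We distinguish whether the delays produce a thin graph or contain a large square.

**Lemma 6.** *If $\varphi$ is not injective on $\Lambda_N$, then $C-R=\Omega(n^{-1}N^{-3/2})$.*

*Proof.* There is $u^*\ne0$ with $\varphi(u^*)=0$ and $\|u^*\|_\infty\le2N$. Put $T_j=\varphi(\Lambda_j)$. Every point of $T_j$ is the image of some $u\in\Lambda_j$ with $u+u^*\notin\Lambda_j$. Thus $|T_j|\le4N(2j+1)$.

Let $j_0=\lceil c_1n(40N)^2\rceil$. Since $|T_{2j_0}|\le20Nj_0$, some $j\in[j_0,2j_0)$ has $|T_{j+1}\setminus T_j|\le20N$. For this $j$ we have $\nu(T_j)\le40N$.

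If $\nu(T_j)>0$, then $T_{j+1}\ne T_j$. Because $T_{i+1}=T_i+T_1$, all earlier inclusions are strict as well, so $|T_j|\ge j_0$. Hence Lemma 4 applies to $T_j$ whether or not $\nu(T_j)=0$. Finally, $|T_j|\le20Nj_0=O(nN^3)$. ∎

**Lemma 7.** *If $L$ is a sufficiently large constant and $\varphi$ is injective on $\Lambda_N$, then $C-R>(2N+1)^{-2}$ for large $n$.*

*Proof.* Suppose that $C-R\le(2N+1)^{-2}$. We show that decoding succeeds with probability at most $1/4+o(1)$, a contradiction.

*Step 1: a shortage of information prevents decoding.* This step uses the information spectrum argument of Han [20]. Let $\imath(T)$ be the sum of $\imath$ over the subblocks touching $T$, and put $\gamma=c_2+1$. Let $\mathcal B$ be the event that
$$\ell(T)-\imath(T)\ge\gamma n|\partial A|,\qquad T=t+\varphi(A),\tag{7}$$
for some $t\in\mathbb Z_K$ and $A\in\mathcal A_N$.

Fix $t$ and $A$. Condition on the messages outside $T$ and on the outputs of the subblocks not touching $T$. On (7), the probability of the remaining output, given the sent messages, is at most $\exp(\ell(T)-\gamma n|\partial A|)$ times its probability under the product of $Q$.

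There are $\exp(\ell(T))$ equally likely message tuples on $T$, with disjoint decoding sets. So (7) and correct decoding occur together with probability at most $\exp(-\gamma n|\partial A|)$.

A finite set $A$ is determined by $\partial A$, and at most $4|\Lambda_N|$ edges meet $\Lambda_N$. By Lemma 5,
$$\Pr\{\mathcal B,\text{ correct decoding}\}\le K\big[(1+\exp(-\gamma n))^{4|\Lambda_N|}-1\big]=o(1).\tag{8}$$

*Step 2: inputs of small variance do not help.* Call a message tuple *flat* if the average of $v$ over its $nK$ input letters is at most $V/2$. By the definition of $V$ and compactness, the capacity under this input constraint is some $C'<C$.

Suppose that the sent tuple is flat and correctly decoded with probability above $1/4$. Then at least $1/8$ of all tuples are flat and have success probability at least $1/8$. They form a constrained code of rate at least $C-o(1)$ and length $nK\ge n$. This contradicts the strong converse under an input constraint [17, Ch. 6]. Hence
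$$\Pr\{\text{flat, correct decoding}\}\le1/4.\tag{9}$$

*Step 3: for all other tuples, $\mathcal B$ is almost certain.* Condition on a tuple that is not flat. For letter $l$ of block $t$, let $\eta_{t,l}$ be the conditional mean of its density $\imath$ minus its actual value. These variables are independent and centred. Define
$$w^t_u=\ell_{t+\varphi(u)}-nR+\sum_{l=1}^n\eta_{t+\varphi(u),l},\qquad u\in\Lambda_N.$$
By injectivity, the entries of each field $w^t$ are independent.

Split the distribution of $\eta_{t,l}$ into its upper and lower halves, randomizing at the median if necessary. This gives independent fair signs $\sigma_{t,l}$ with
$$\mathbb E[\eta_{t,l}\mid\sigma_{t,l}]=\mu_{t,l}\sigma_{t,l},\qquad \mu_{t,l}=\mathbb E|\eta_{t,l}-\operatorname{median}(\eta_{t,l})|.$$
The range of $\eta_{t,l}$ has length at most $2b$, so $\operatorname{Var}\eta_{t,l}\le2b\mu_{t,l}$. Since the tuple is not flat, the average $\bar\mu$ of all the $\mu_{t,l}$ is at least $V/(4b)$.

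For deterministic arrays $\lambda,\mu$ indexed by $\Lambda_N$ and $\Lambda_N\times\{1,\dots,n\}$, and independent fair signs, put
$$G(\lambda,\mu)=\mathbb E\,\Phi\Big(\big(\lambda_u+\textstyle\sum_l\mu_{u,l}\sigma_{u,l}\big)_u\Big).$$
Jensen's inequality gives $\mathbb E\Phi(w^t)\ge G(\lambda^t,\mu^t)$, where $\lambda^t_u=\ell_{t+\varphi(u)}-nR$ and $\mu^t_{u,l}=\mu_{t+\varphi(u),l}$.

The function $G$ is jointly convex, and it is invariant under cyclic shifts of $l$. Averaging over all $t$ and all these shifts turns $\lambda^t$ into $0$ and $\mu^t$ into the constant $\bar\mu$. By Lemma 1(c),
$$\frac1K\sum_t\mathbb E\Phi(w^t)\ge\bar\mu\,\mathbb E\Phi(s)\ge c_3L^{3/4}n,$$
where $c_3>0$ does not depend on $L$.

Choose $L$ with $c_3L^{3/4}\ge\gamma+b+2$, and then a $t$ attaining at least the average. By Lemma 1(a), with probability $1-\exp(-\Omega(n))$ some $A\in\mathcal A_N$ satisfies
$$w^t(A)\ge(\gamma+b+1)n|\partial A|.$$
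For $T=t+\varphi(A)$ we have $\nu(T)\le|\partial A|$. The conditional mean of each letter's density is at most $C$, and $(C-R)|A|\le1$. Therefore
$$\ell(T)-\imath(T)\ge w^t(A)-n(C-R)|A|-bn|\partial A|\ge\gamma n|\partial A|.$$
So $\mathcal B$ has conditional probability $1-o(1)$, uniformly over the tuples that are not flat. Together with (8) and (9), this gives the contradiction. ∎

Lemmas 6 and 7 show that $C-R\ge\exp(-O(n^{2/3}))$ for every choice of three delays. Theorem 1 is proved.

## V. The Exponent for Many Delays

We first show that, for large $D$, every pattern other than a single position has a large boundary.

**Lemma 8.** *In the graph of Section III-B, for large $D$, every pattern $S$ with $|S|\ge2$ satisfies $|\partial S|\ge3D/2$ and*
$$\frac{D\,|\mathrm{in}(S)|}{|\partial S|^2}\le D^{6/d-1}.$$

*Proof.* The map $(\alpha,u)\mapsto(-\alpha-\sum_ru_r,\,u)$ embeds the graph in $\mathbb Z^D$. Thus $|\mathrm{in}(S)|\le\frac12|S|\log_2|S|$. This standard bound follows by induction: cut $S$ by a coordinate hyperplane, and note that the number of crossing edges is at most the size of the smaller part.

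If $|S|\le D^3$, then (3) gives $|\partial S|\ge|S|(D-3\log_2D)\ge\frac34D|S|$. The ratio in the lemma is then at most $1/D$.

If $|S|>D^3$, one sender holds at least half of $S$. The isoperimetric inequality and (5) give $|\partial S|\ge|S|^{1-1/d}$, which exceeds $3D/2$. The ratio is at most $D^2|S|^{2/d-1}\le D^{6/d-1}$. ∎

*Proof of Theorem 2.* For the converse, some position has at least $\exp(nR_*)$ messages. Revealing all other messages leaves a block code of length $n$, to which the sphere packing bound applies [17].

For achievability, use the delays of Section III-B. Fix $a$ so large that $R'=R_*(1-1/a)^{-d}$ satisfies $R'<C/2$ and $E:=E_r(R')\ge E_r(R_*)-\delta/2$. Each sender draws $M=\lceil\exp(nR')\rceil$ codewords and a synch sequence, with independent uniform bits. Use maximum likelihood decoding. Fix the sent tuple, which may contain repetitions.

For a wrong candidate, let $F$ be the set of first occurrences of unused indices, taken for each sender in the lexicographic order of $\mathbb Z^d$. At most $M^{|F|}(2K)^{2K}$ candidates have a given $F$.

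Order the subblocks with a given piece number lexicographically too. This order is translation invariant. Hence, in the candidate, each subblock meeting $F$ contains a piece that occurs neither in an earlier subblock nor in the sent tuple. On the subblocks meeting $F$, the XOR of the candidate input and the sent input therefore consists of independent uniform bits, independent of the noise.

We now apply Gallager's bounding method [21]. For $0\le\rho\le1$, let $L_e$ be the likelihood ratio of the candidate to the sent input on subblock $e$, raised to the power $1/(1+\rho)$. The probability that some candidate with the given $F$ is at least as likely as the sent tuple is at most
$$\mathbb E\Big(\sum_{\text{candidates}}\ \prod_eL_e\Big)^\rho.$$

Given the codebooks, each $L_e$ has mean at most 1 over the noise. Jensen's inequality thus removes the subblocks not meeting $F$. Apply it again to average over the codebooks, given the remaining noise. By (3), the result is
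$$O(1)\exp\Big(-k\Big[|\mathrm{in}(F)|\big(E_0(\rho)-2\rho R'\big)+|\partial F|\big(E_0(\rho)-\rho R'\big)\Big]\Big),\tag{10}$$
where $E_0$ is Gallager's function for uniform input.

Let $\rho^*\in[0,1]$ maximize $E_0(\rho)-\rho R'$. If $|F|=1$, then (10) with $\rho=\rho^*$ is $O(\exp(-nE))$.

If $|F|\ge2$, take $\rho=3D\rho^*/(2|\partial F|)$, which is at most $\rho^*$ by Lemma 8. By concavity, the second term in the square brackets is at least $3DE/2$.

For a constant $b_0$ depending only on $W$, we have $E_0(\rho)\ge\rho C-b_0\rho^2$ on $[0,1]$. Since $2R'<C$, the first term is at least
$$-b_0\rho^2|\mathrm{in}(F)|\ge-\tfrac94b_0D\cdot D^{6/d-1}.$$
As $E\ge E_r(C/2)>0$, this is at least $-DE/2$ for all $D\ge D_0(W)$. Again (10) is $O(\exp(-nE))$.

If $F=\emptyset$, there are at most $K^{2K}$ candidates. Each is wrong at some position, and the input differences on the $D$ subblocks at that position are independent uniform bits. The same calculation with $\rho=1$ gives $O(\exp(-nE_0(1)))$, and $E_0(1)\ge E$.

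The number of sets $F$ does not depend on $n$. Averaging over the sent tuple and selecting a code completes the proof. ∎

## VI. Outlook

Under (A) and (B), a gap of order $1/n$ is the limit of the single shift used in [1], at error probability below $1/2$. A third delay makes the gap a stretched exponential, and a fourth makes it exponential. Further delays can change only the constant in that exponent.

Three questions remain open. The first is whether $n^{-2/3}\log\Delta_3(n,\varepsilon)$ converges. The second is the least $D_0$ in Theorem 2. The third is whether a universal decoder, such as the multi-information decoder of [2], attains the same gaps.
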